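# THE COST OF REPLACING DESIRABLE GAMBLES BY CONDITIONAL LOWER PREVISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a space with $n\ge2$ outcomes, Miranda and Zaffalon express every coherent set of conditionally strictly desirable gambles by $2^{n-1}$ conditional lower previsions. We show that the exact worst-case number is $2^{n-1}-1$. We then allow auxiliary outcomes, and measure a collection of conditional lower previsions by its number of partitions times its number of outcomes. For infinitely many $n$ we construct at most $n$ comparative probability judgements whose conditional inferences can only be reproduced by collections of size at least $2^{cn^{1/28}}$, where $c>0$ is a constant. After rescaling the gambles, a bound of the same form holds for approximation within any fixed error smaller than one, provided that the collection does not overstate any unconditional lower prevision.

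## 1. Introduction

**Background and motivation.** A subject can report imprecise beliefs by listing gambles that she finds desirable, or by giving conditional lower previsions, that is, supremum buying prices for gambles contingent on events. Each language has a rule of inference, called natural extension. The passage between the two goes back to Williams [18] and Walley [16], and was studied in detail by Miranda and Zaffalon [9].

Desirability is the richer language, but on a finite space its surplus does not show in conditional inferences. Miranda and Zaffalon single out the coherent sets of *conditionally strictly desirable* gambles, and prove that they are equally expressive as finite collections of coherent conditional lower previsions [9, Theorem 15]. This suggests that someone who only needs conditional inferences may use either language.

On $n$ outcomes, however, their proof uses $2^{n-1}$ partitions. One could hope for a much cheaper translation, at least when the subject has made few judgements, or when latent variables may be introduced, or when a conservative approximation is enough. We show that there is no translation of polynomial size even when all three concessions are made together.

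Finite descriptions of desirability, and their connection with regular extension, were studied by Couso and Moral [1]. Algorithms for conditional assessments are given in [17], and for cones that may be open, closed or neither in [12]. Natural extension is obtained as a limit of regular extensions in [8]. We know of no earlier lower bound on the size of the translation.

The closest analogue is the theory of extended formulations [3, 6, 19], which shows that some polytopes have no short linear description, even with auxiliary variables. Those bounds do not apply here, because our credal sets do have short linear descriptions. The obstacle comes from conditioning on events of lower probability zero.

**Problems and contributions.** Given a coherent set of desirable gambles on $n$ outcomes, we ask two questions.

1. How many conditional lower previsions on the same space are needed to reproduce its conditional inferences?
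2. If the set is generated by few gambles, is there a small collection, possibly on a larger space, that reproduces or approximates those inferences?

Section 2 gives the definitions. In Section 3 we answer the first question: for $n\ge2$ the number in [9] can be lowered by exactly one (Theorem 1).

Section 4 contains the main result, Theorem 2, which answers the second question in the negative. The size of a collection is its number of partitions times its number of outcomes. For each $\varepsilon\in(0,1/2)$ and infinitely many $n$, we construct at most $n$ desirable gambles with the following property. Every collection of size less than $2^{\varepsilon n^{1/28}/34-5}$ that avoids partial loss, and does not overstate their unconditional lower prevision, gives lower probability at most $\varepsilon$ to some conditional event to which the gambles give at least $1-\varepsilon$.

Section 5 presents the tools, several of which are adapted from communication complexity and are credited there. We conclude in Section 6. Appendix A shows that the lower bound fails if only partitions are counted, or if overstatement is allowed. The proofs are in Appendix B.

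## 2. Desirable gambles and conditional lower previsions

### 2.1. The two models

All spaces are finite. A *gamble* on $\Omega$ is a real function, and $\mathcal L^+$ is the set of non-negative non-zero gambles. We identify events with their indicators, write $\mathbb I_\omega$ for the indicator of $\{\omega\}$, and put $B_f:=\{f\ne0\}$ and $[N]:=\{1,\dots,N\}$. The integral of $f$ with respect to a measure $p$ is written $p(f)$.

The *natural extension* $\mathcal E$ of a set of gambles $\mathcal R$ consists of the positive linear combinations of one or more elements of $\mathcal R\cup\mathcal L^+$. A *coherent set of desirable gambles* is a set of this form that does not contain $0$. It determines, for every gamble $f$ and non-empty event $B$,

$$\underline P_{\mathcal E}(f|B):=\sup\{\alpha: B(f-\alpha)\in\mathcal E\}.\tag{1}$$

The gamble $B(f-\alpha)$ belongs to $\mathcal E$ for all $\alpha$ below this supremum.

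Let $\underline P_1(\cdot|\mathcal B_1),\dots,\underline P_m(\cdot|\mathcal B_m)$ be separately coherent conditional lower previsions, in the sense of [9, Section 2], where the $\mathcal B_j$ are partitions. Let $\mathcal E'$ be the natural extension of the gambles

$$B\big(f-\underline P_j(f|B)+\varepsilon\big),\tag{2}$$

where $B\in\mathcal B_j$, $f$ is in the domain of $\underline P_j(\cdot|\mathcal B_j)$, and $\varepsilon>0$. We use three facts from [9].

- **(F1)** The collection avoids partial loss if and only if $\mathcal E'$ is coherent. Its natural extension is then $\underline E(f|B)=\underline P_{\mathcal E'}(f|B)$ [9, Theorems 10 and 14].
- **(F2)** In that case $\mathcal E'=\{f\neq0:\underline E(f|B_f)>0\}$ [9, Theorem 12].
- **(F3)** A collection obtained from a coherent set $\mathcal E$ through (1) is coherent, and it satisfies $\mathcal E'\subseteq\mathcal E$ [9, Corollary 4 and Proposition 9].

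A coherent $\mathcal E$ is a set of *conditionally strictly desirable* gambles when $\underline P_{\mathcal E}(f|B_f)>0$ for all $f\in\mathcal E$. A coherent collection and $\mathcal E$ are *equally expressive* when $\mathcal E'=\mathcal E$.

### 2.2. Encodings

*Definition 1* (**Encoding**). An *encoding* over $\Omega$ consists of a finite space $\Omega'$, a map $\pi$ from a subset $\Omega_0\subseteq\Omega'$ onto $\Omega$, and $m\ge1$ separately coherent conditional lower previsions on $\Omega'$ that avoid partial loss. Its *size* is $S:=m|\Omega'|$.

For a gamble or event $f$ on $\Omega$, let $\hat f$ equal $f\circ\pi$ on $\Omega_0$ and $0$ elsewhere. The inferences of the encoding are
$$\underline Q(f|B):=\underline E(\hat f|\hat B).$$
The encoding is *direct* if $\Omega'=\Omega_0=\Omega$ and $\pi$ is the identity.

An encoding may thus use latent variables, which are marginalised out, and extra outcomes, which are conditioned away. Its size does not count the gambles assessed: each $\underline P_j(\cdot|B)$ may be an arbitrary coherent lower prevision.

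*Definition 2* (**Exactness and caution**). An encoding is *exact* for a coherent set $\mathcal E$ if $\underline Q(f|B)=\underline P_{\mathcal E}(f|B)$ for all $f$ and all non-empty $B$. It is *cautious* for $\mathcal E$ if $\underline Q(f|\Omega)\le\underline P_{\mathcal E}(f|\Omega)$ for all $f$.

We shall need to track which conditioning events an inference uses. Given an encoding, let the index set $\mathcal I$ consist of the pairs $(j,B)$ with $B\in\mathcal B_j$, together with the points $h\in\Omega'$. For $i=(j,B)$, put $B_i:=B$ and let $K_i$ be the set of positive combinations of the corresponding gambles (2). For $i=h$, put $B_i:=\{h\}$ and $K_i:=\{\lambda\mathbb I_h:\lambda>0\}$. Then $|\mathcal I|\le\sum_i|B_i|\le2S$. Because $\varepsilon$ in (2) can be decreased,

$$g\in K_i\ \Longrightarrow\ g=B_ig\ \text{ and }\ g-\delta B_i\in K_i\text{ for all small }\delta>0.\tag{3}$$

The set $\mathcal E'$ consists exactly of the sums $\sum_{i\in I}g_i$ with $\emptyset\ne I\subseteq\mathcal I$ and $g_i\in K_i$. We call such a sum a *derivation*.

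## 3. Encodings on the original space

**Theorem 1.** *Let $|\Omega|=n\ge2$.*

1. *Every coherent set of desirable gambles has a direct exact encoding by at most $2^{n-1}-1$ coherent conditional lower previsions.*
2. *There is a coherent set of conditionally strictly desirable gambles for which every direct exact encoding uses at least $2^{n-1}-1$ partitions.*

By (F1) and (F2), a coherent collection on $\Omega$ is exact for a set of conditionally strictly desirable gambles precisely when the two are equally expressive. So Theorem 1 gives the optimal number of partitions in [9, Theorem 15].

The example behind the second statement is built from exponentially many gambles, and the argument does not allow auxiliary outcomes. The next section removes both limitations.

## 4. Encodings with auxiliary outcomes

### 4.1. The judgements

Fix an integer $t\ge2$. Consider the directed graph with *sources* $r_1,\dots,r_t$, *sinks* $s_1,\dots,s_t$ and inner nodes $(i,j)\in[t]^2$, whose arcs form the $t$ *rows* and $t$ *columns*
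$$r_i\to(i,1)\to\dots\to(i,t),\qquad (1,j)\to\dots\to(t,j)\to s_j.$$
Rows and columns are called *lines* and are regarded as sets of arcs. Let $\Gamma$ be the set of all arcs, and put
$$\ell:=|\Gamma|=2t^2,\qquad N:=t^3.$$

Imagine that each arc carries a label from $[N]$, and that one node is inspected. The outcomes are the pairs $(x,\sigma)$, where $x$ is a node and $\sigma$ labels the arcs incident to $x$, together with one further outcome $*$. No node has more than four arcs, node $(2,1)$ has four, and node $(1,1)$ has three. Hence this space $\Omega_t$ has $n$ elements, where $t^{12}\le n\le t^{14}$.

Write $\langle x\rangle$ for the event that $x$ is inspected, and $\langle x,e,a\rangle$ for the event that moreover arc $e$ has label $a$. For every arc $e$ from $x$ to $y$ and every $a\in[N]$, define
$$\varphi_{e,a}:=\langle y,e,a\rangle-\langle x,e,a\rangle,\qquad\text{and let}\qquad\varphi_0:=\mathbb I_*+\sum_i\langle r_i\rangle-\sum_j\langle s_j\rangle .$$
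There are $2t^5+1\le n$ of these gambles. Each is a difference of two disjoint events, so finding it desirable is a comparative probability judgement.

For $L\ge1$, let $\rho$ equal $L$ on the outcomes at sinks and $1$ elsewhere. Let $\mathcal E_{t,L}$ be the natural extension of the gambles $\rho\varphi_{e,a}$ and $\rho\varphi_0$.

A *table* is a map $F:\Gamma\times[N]\to\{0,1\}$. To each table we attach a gamble and two disjoint events:
$$c_F:=\varphi_0+\sum_{e,a}F(e,a)\varphi_{e,a},\qquad A_F:=\{c_F>0\},\qquad D_F:=\{c_F<0\}\cap\bigcup_j\langle s_j\rangle.$$

**Proposition 1.** *The set $\mathcal E_{t,L}$ is coherent, and for every table $F$,*
$$\underline P_{\mathcal E_{t,L}}(A_F|A_F\cup D_F)\ge\frac L{L+2}.$$

### 4.2. The lower bound

**Theorem 2.** *There is an absolute constant $t_0$ such that the following holds for all $t\ge t_0$, $L\ge1$ and $\theta\in(0,1)$. If an encoding is cautious for $\mathcal E_{t,L}$ and satisfies $\underline Q(A_F|A_F\cup D_F)>\theta$ for every table $F$, then its size is at least*
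$$2^{\frac1{24}\sqrt{\theta t/L}\,-\,5}.$$

**Corollary 1.** *Let $t\ge t_0$ and $n:=|\Omega_t|$.*

1. *The set $\mathcal E_{t,1}$ is generated by at most $n$ comparative probability judgements, and every exact encoding of it has size at least $2^{n^{1/28}/48-5}$.*
2. *Let $\varepsilon\in(0,1/2)$ and $\mathcal E:=\mathcal E_{t,2/\varepsilon}$. For every cautious encoding of $\mathcal E$ of size less than $2^{\varepsilon n^{1/28}/34-5}$, there are events $A,B$ such that $\underline P_{\mathcal E}(A|B)\ge1-\varepsilon$ and $\underline Q(A|B)\le\varepsilon$.*

*Remark 1.* For a finitely generated coherent set, (1) is the regular extension of the associated credal set (see Proposition 3). So Corollary 1 also separates two updating rules. The regular extension of a credal set given by at most $n$ linear constraints cannot, in general, be obtained as the natural extension of a collection of polynomial size. ♦

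## 5. The ingredients of the lower bound

### 5.1. Extending measures

Desirable gambles can cancel exactly, so a sum may have a much smaller support than its terms. A conditional assessment, on the other hand, always leaves a margin on its whole conditioning event. The first lemma turns this difference into a constraint on derivations.

**Lemma 1.** *Let an encoding be cautious for $\mathcal E$, and let $q$ be a finite measure on $\Omega$ with $q(f)\ge0$ for all $f\in\mathcal E$. There is a finite measure $p$ on $\Omega'$ such that:*

1. *$p(\hat f)=q(f)$ for every gamble $f$ on $\Omega$;*
2. *in every derivation $\hat f=\sum_{i\in I}g_i$, each term satisfies $p(g_i)\ge0$, with strict inequality if $p(B_i)>0$.*

We apply it to the following measures. Let $V:=[N]^\Gamma$ be the set of *labellings*. For $v\in V$, let $v_x$ be its restriction to the arcs at node $x$, and put
$$q^v(f):=\sum_x\frac{f(x,v_x)}{\rho(x,v_x)}.$$
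Then $q^v(\rho\varphi_{e,a})=q^v(\rho\varphi_0)=0$, so $q^v$ is non-negative on $\mathcal E_{t,L}$.

### 5.2. Matchings

A table and a labelling determine a vector $F(v)\in\{0,1\}^\Gamma$ by $F(v)_e:=F(e,v(e))$. This is the indexing device of [13, 15].

A *matching* $\mu$ pairs some rows with distinct columns. Lines without a partner are *free*. The *deficiency* $k$ of $\mu$ is the number of free rows, which is also the number of free columns, and $\mu$ is *perfect* if $k=0$.

For every pair $(i,j)$ of $\mu$, take the path from $r_i$ along row $i$ to $(i,j)$ and then along column $j$ to $s_j$. Let $z^\mu\in\{0,1\}^\Gamma$ indicate the union of these arc-disjoint paths. The restriction of $z^\mu$ to a line depends only on the partner, if any, of that line.

The value $c_F(x,v_x)$ is the inflow minus the outflow of $F(v)$ at $x$, increased by $1$ at a source and decreased by $1$ at a sink. Therefore, when $F(v)=z^\mu$,

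$$c_F(x,v_x)=\begin{cases}1&\text{if $x$ is the source of a free row,}\\-1&\text{if $x$ is the sink of a free column,}\\0&\text{otherwise,}\end{cases}\qquad q^v(A_F)=k,\quad q^v(D_F)=\frac kL.\tag{4}$$

The next lemma follows the method of symmetrisation and Markov's inequality, as used in [10].

**Lemma 2.**

1. *Let $\Lambda$ be a set of lines. Let $\Psi(\mu)$ depend only on the partners of the lines in $\Lambda$, and vanish unless $\Lambda$ contains both a free row and a free column. Then the mean of $\Psi$ over the matchings of deficiency $k\in\{0,\dots,t\}$ is given by a polynomial in $k$ that has degree at most $|\Lambda|$ and is divisible by $k^2$.*
2. *Let $0<\gamma\le1$. A polynomial $R$ with $R(0)=0$, $R(1)\ge\gamma/2$ and $|R(k)|\le2$ for $k=1,\dots,t$ has degree at least $\sqrt{\gamma t}/3$.*

### 5.3. Random tables

The following decomposition is of the kind introduced in [4] and used in [6]. Combining it with a bound on the probability that a random set contains a member of a spread family follows [7].

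**Lemma 3.** *Let $t\ge8$ and let $d\in[\ell]$. Every subset of $V$ can be partitioned into a remainder of at most $2^{-d}|V|$ elements and at most $(\ell N+1)^d$ pieces. Each piece $W$ has a core $T\subseteq\Gamma$, with $|T|<d$, such that:*

1. *all members of $W$ agree on $T$;*
2. *for every $z\in\{0,1\}^\Gamma$ and a uniformly random table $F$, with probability at least $1-e^{-t/32}$ some $v\in W$ satisfies $F(v)=z$ outside $T$.*

The terms of a derivation may be arbitrarily large, so we cannot afford to approximate them one by one. Instead we perturb the averaging weights slightly, in a way that makes all the relevant averages polynomials of low degree exactly. The dimension count behind this is inspired by the rank method of Razborov [14], in the form developed in [2, 11].

Write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation when $(F,v)$ is uniform among the pairs with $F(v)=z$. The number of such pairs does not depend on $z$, and $v$ is uniform under $\mathbb P_z$.

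**Lemma 4.** *Let $U$ be a linear space of real functions on $V$, and let $\kappa\in[\ell]$. There are functions $w_F:V\to\mathbb R$, one for each table, such that:*

1. *for every $F$ and $u\in U$, the map $z\mapsto\sum_{v:F(v)=z}w_F(v)u(v)$ on $\{0,1\}^\Gamma$ is a polynomial of degree less than $\kappa$;*
2. *for every $z$, $\ \mathbb E_z[(w_F(v)-1)^2]\le(\ell/N)^\kappa\dim U$.*

The proof of Theorem 2 combines these lemmas as follows. In a small encoding, Lemmas 1 and 3 show that, for most pairs $(F,v)$ with $F(v)=z^\mu$, each event that is used and has positive mass points to a free line. The amount that the derivation transfers between events pointing to rows and events pointing to columns is of order $k$. By Lemmas 4 and 2(1), its reweighted mean is a polynomial of low degree divisible by $k^2$. Lemma 2(2) shows that these two facts are incompatible.

## 6. Conclusions

The equal expressivity established in [9] cannot be made efficient. On the original space, exactly one partition can be saved in the worst case. With auxiliary outcomes, there are short lists of desirable gambles for which every cautious collection of polynomial size loses some conditional inference almost entirely. Desirability therefore has an advantage even for a subject who is interested only in conditional lower probabilities.

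We have not determined the true growth rate with auxiliary outcomes. The exponent $1/28$ is not optimised, while the upper bound from Theorem 1 is $n(2^{n-1}-1)$. It remains open whether polynomially many gambles can force size $2^{cn}$ for some $c>0$.

## Appendix A. Additional results

### A.1. Counting partitions only

The size in Theorem 2 cannot be replaced by the number of outcomes, because of Theorem 1. Nor can it be replaced by the number of partitions.

**Proposition 2.** *Every coherent set of desirable gambles on $n$ outcomes has an exact encoding with two partitions and $n2^{n-1}$ outcomes.*

### A.2. Dropping caution

The approximation bound needs caution. If an arbitrarily small overstatement is tolerated, a single unconditional lower prevision is enough.

**Proposition 3.** *Let the natural extension $\mathcal E$ of a finite set $\mathcal R$ be coherent, and let $\mathcal M$ be the set of probabilities $P$ with $P(g)\ge0$ for all $g\in\mathcal R$. Then*
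$$\underline P_{\mathcal E}(f|B)=\inf\{P(Bf)/P(B):P\in\mathcal M,\ P(B)>0\}.\tag{5}$$
*For every $\varepsilon>0$ there is a direct encoding, with the single partition $\{\Omega\}$, such that $0\le\underline Q(f|B)-\underline P_{\mathcal E}(f|B)\le\varepsilon$ whenever $|f|\le1$ and $B\neq\emptyset$.*

Equation (5) is an instance of the known link between desirability and regular extension; see [1] and [9, Appendix A.1].

## Appendix B. Proofs

*Proof of Theorem 1.* (1) Let $\mathcal E$ be coherent. For $A\subseteq\Omega$ put
$$\operatorname{cl}A:=\{\omega:\lambda A-\mathbb I_\omega\in\mathcal E\text{ for some }\lambda>0\}.$$
Then $A\subseteq\operatorname{cl}A$ and $\operatorname{cl}\emptyset=\emptyset$. For non-empty $A$, summing over $\omega\in\operatorname{cl}A$ gives
$$\lambda A-\operatorname{cl}A\in\mathcal E\quad\text{for some }\lambda>0,\tag{6}$$
and it follows that $\operatorname{cl}\operatorname{cl}A=\operatorname{cl}A$.

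Let $\mathcal F:=\{\operatorname{cl}A:A\ne\operatorname{cl}A\}$. Its members are non-empty sets fixed by $\operatorname{cl}$, and each is the image of a non-empty set that is not fixed. Hence $2|\mathcal F|\le2^n-1$, so $|\mathcal F|\le2^{n-1}-1$.

For each $C\in\mathcal F$ choose a partition with $C$ as a block, or take the single partition $\{\Omega\}$ if $\mathcal F$ is empty. Define the conditional lower previsions on all gambles by (1). By (F3) they are coherent and $\mathcal E'\subseteq\mathcal E$. For exactness it remains to show that $g:=B(f-\alpha)$ lies in $\mathcal E'$ whenever $\alpha<\underline P_{\mathcal E}(f|B)$.

We have $g-\delta B\in\mathcal E$ for some $\delta>0$, and $A:=\{g>0\}$ is a non-empty subset of $B$. If $g\ge0$ we are done. Otherwise put $C:=\operatorname{cl}A$. If $g(\omega)<0$, then $(\max g)A+g(\omega)\mathbb I_\omega\ge g$, so $\omega\in C$. Thus $C\in\mathcal F$ and $g=Cg$. From $g-\delta A\in\mathcal E$ and (6) we get $g-(\delta/\lambda)C\in\mathcal E$. So $\varepsilon:=\underline P_{\mathcal E}(g|C)$ is positive, and $g=C(g-\underline P_{\mathcal E}(g|C)+\varepsilon)$ has the form (2).

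(2) Fix $o\in\Omega$ and put $X:=\Omega\setminus\{o\}$. Let $\mathcal E$ be the natural extension of the gambles
$$f_A:=A-|A|^2\,\mathbb I_o,\qquad\emptyset\ne A\subseteq X.$$
Its elements are non-negative on $X$, and those that vanish on $X$ are positive multiples of $\mathbb I_o$. So $\mathcal E$ is coherent.

By (F2), every direct exact encoding of $\mathcal E$ has the same set
$$\mathcal E'=\{f\ne0:\underline P_{\mathcal E}(f|B_f)>0\}\subseteq\mathcal E.$$
Such an encoding exists by part (1). Hence $\mathcal E'$ is a coherent set of conditionally strictly desirable gambles, and it has the same exact encodings as $\mathcal E$. We show that each set $A\cup\{o\}$, with $\emptyset\ne A\subseteq X$, must be a block of one of the partitions. This suffices, because these $2^{n-1}-1$ sets all contain $o$.

Put $f:=f_A+\frac12\mathbb I_o$. For small $\delta>0$ we have $f-\delta B_f\ge(1-\delta)f_A$, so $f\in\mathcal E'$. Take a derivation $f=\sum_{i\in I}g_i$. By (3) and $\mathcal E'\subseteq\mathcal E$, each $g_i$ is non-negative on $X$ and positive on $B_i\cap X$. Thus $B_i\subseteq A\cup\{o\}$ for all $i\in I$.

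Suppose that all these inclusions are strict. Let $q$ give mass $1$ to $o$ and mass $|A|-1$ to each point of $X$. If $o\notin B_i$, then $g_i\ge0$. Otherwise $g_i$ dominates a non-negative combination of gambles $f_{A'}$ with $A'\subsetneq A$, and these satisfy $q(f_{A'})=|A'|(|A|-1-|A'|)\ge0$. In both cases $q(g_i)\ge0$. This contradicts $q(f)=\frac12-|A|<0$. So $B_i=A\cup\{o\}$ for some $i$, and since this set is not a singleton, it is a block of a partition. □

*Proof of Proposition 1.* Let $\nu$ give total mass $1$ to each source, $i+j$ to node $(i,j)$ and $2t+1$ to each sink, spread uniformly over the outcomes at that node. Let it give mass $t(2t+1)$ to $*$. The masses increase along arcs, so $\nu(\varphi_{e,a})>0$, and $\nu(\varphi_0)=t>0$. The functional $f\mapsto\nu(f/\rho)$ is therefore strictly positive on $\mathcal E_{t,L}$, which proves coherence.

We have $c_F\le2$ everywhere, $c_F(*)=1$, and $c_F\in\{-1,0\}$ at the sinks. Hence $A_F\ne\emptyset$ and
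$$\rho c_F\le2A_F-LD_F=(L+2)(A_F\cup D_F)\Big(A_F-\frac L{L+2}\Big).$$
As $\rho c_F\in\mathcal E_{t,L}$, the bound follows. □

*Proof of Lemma 1.* Let $Y$ be the linear space of the gambles $\hat f$. Let $I^*$ be the set of indices that occur in some derivation of an element of $Y$, and put $H:=\bigcup_{i\in I^*}B_i$. Since $\hat1=\sum_{h\in\Omega_0}\mathbb I_h$ is a derivation, $\Omega_0\subseteq H$.

We work in the space $\mathbb R^H$ of gambles that vanish outside $H$. Let $\mathcal C$ be the convex cone generated by its non-negative elements and the sets $K_i$ with $i\in I^*$. Then $\mathcal C\subseteq\mathcal E'\cup\{0\}$.

Adding finitely many derivations, we obtain one of the form $\hat f_0=\sum_{i\in I^*}g_i$. By (3), $\hat f_0-\delta H\in\mathcal C$ for some $\delta>0$. So for every $g\in\mathbb R^H$ we have $g+\lambda\hat f_0\in\mathcal C$ for large $\lambda$. That is, $\mathbb R^H=Y+\mathcal C$.

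The functional $\hat f\mapsto q(f)$ is well defined on $Y$, because $\pi$ is onto. It is non-negative on $Y\cap\mathcal C$. Indeed, if $\hat f\in\mathcal E'$, then $\underline Q(f|\Omega)\ge0$. Caution gives $f+\varepsilon\in\mathcal E$ for all $\varepsilon>0$, whence $q(f)\ge0$.

The M. Riesz extension theorem states that, when $Y+\mathcal C$ is the whole space, such a functional extends to a linear functional $p$ that is non-negative on $\mathcal C$. In particular $p$ is a measure on $H$, and we extend it by zero to $\Omega'$. For a term $g_i$ of any derivation of an element of $Y$, (3) gives $p(g_i)\ge\delta p(B_i)$ for some $\delta>0$. □

*Proof of Lemma 2.* (1) The function $\Psi$ is a linear combination of indicators of non-empty events of the following kind: $a$ given pairs belong to $\mu$, $b$ given rows are free, and $c$ given columns are free. Here $b,c\ge1$ and $a+b+c\le|\Lambda|$.

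There are $\binom tk^2(t-k)!$ matchings of deficiency $k$. If $b,c\le k\le t-a$, the event contains $\binom{t-a-b}{k-b}\binom{t-a-c}{k-c}(t-k-a)!$ of them, and otherwise it contains none. Writing $(x)_j:=x(x-1)\cdots(x-j+1)$, its probability is in all cases
$$\frac{(k)_b\,(k)_c\,(t-k)_a}{(t)_{a+b}\,(t)_{a+c}}.$$
This polynomial has degree $a+b+c$ and is divisible by $k^2$.

(2) Let $\beta:=\max_{[0,t]}|R'|$. Then $\beta\ge\gamma/2$, and $|R|\le2+\beta/2$ on $[0,t]$. Markov's inequality for polynomials states that $\beta\le\frac2t(\deg R)^2\max_{[0,t]}|R|$. Hence
$$(\deg R)^2\ge\frac{t\beta}{4+\beta}\ge\frac{t\gamma}{8+\gamma}\ge\frac{t\gamma}9.\qquad\square$$

*Proof of Lemma 3.* We remove pieces as long as the remaining set $W_0$ has more than $2^{-d}|V|$ elements. Choose an inclusion-maximal $T\subseteq\Gamma$ for which some $\tau\in[N]^T$ is the restriction of at least a fraction $(2/N)^{|T|}$ of $W_0$. The empty set has this property, so $T$ exists. Remove $W:=\{v\in W_0:v|_T=\tau\}$.

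From $(2/N)^{|T|}2^{-d}N^\ell<|W|\le N^{\ell-|T|}$ we get $|T|<d$. No pair $(T,\tau)$ occurs twice, so there are at most $(\ell N+1)^d$ pieces. By maximality, for every non-empty $J\subseteq\Gamma\setminus T$, at most a fraction $(2/N)^{|J|}$ of $W$ has any prescribed restriction to $J$.

Fix $z$. Each pair $(e,a)$ with $e\notin T$ satisfies $F(e,a)=z_e$ independently with probability $1/2$. Let $X_v$ indicate that this happens for all pairs $(e,v(e))$ with $e\notin T$, and let $X:=\sum_{v\in W}X_v$. Janson's inequality [5, Theorem 2.14] gives
$$\mathbb P(X=0)\le\exp\big(-(\mathbb EX)^2/2\Delta\big),$$
where $\Delta$ is the sum of $\mathbb E[X_vX_{v'}]$ over the ordered pairs in $W$, equal or not, that agree on some arc outside $T$.

If $v$ and $v'$ agree outside $T$ exactly on $J$, then $\mathbb E[X_vX_{v'}]=2^{|J|}\,\mathbb EX_v\,\mathbb EX_{v'}$. All the $X_v$ have the same mean, so
$$\frac\Delta{(\mathbb EX)^2}\le\sum_{J\ne\emptyset}\Big(\frac4N\Big)^{|J|}\le e^{4\ell/N}-1=e^{8/t}-1\le\frac{16}t.$$
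Thus $\mathbb P(X=0)\le e^{-t/32}$. □

*Proof of Lemma 4.* Let $Z\subseteq\mathbb R^V$ be spanned by the products $u\psi$, where $u\in U$ and $\psi$ depends on at most $\ell-\kappa$ coordinates of $v$. Then
$$\dim Z\le\binom\ell\kappa N^{\ell-\kappa}\dim U\le(\ell/N)^\kappa\,|V|\dim U.$$
Let $\Pi$ be the orthogonal projection onto $Z$, which does not depend on $F$. For $J\subseteq\Gamma$ put $\xi_{F,J}(v):=\prod_{e\in J}(-1)^{F(e,v(e))}$, and write $\xi_F:=\xi_{F,\Gamma}$. Define
$$w_F:=1-\xi_F\cdot\Pi\xi_F,$$
where the product is pointwise.

(1) The indicator of $F(v)=z$ equals $2^{-\ell}\sum_J\xi_{F,J}(v)\prod_{e\in J}(1-2z_e)$. So it is enough to show that $\sum_vw_F(v)u(v)\xi_{F,J}(v)=0$ when $|J|\ge\kappa$. This sum is the inner product of $\xi_F-\Pi\xi_F$, which is orthogonal to $Z$, with $u\,\xi_{F,\Gamma\setminus J}$, which lies in $Z$.

(2) We have $(w_F-1)^2=(\Pi\xi_F)^2$. Replacing $F(e,\cdot)$ by $1-F(e,\cdot)$ for one arc $e$ flips coordinate $e$ of every $F(v)$, and replaces $\xi_F$ by $-\xi_F$. Hence $\mathbb E_z[(w_F(v)-1)^2]$ does not depend on $z$, and it equals the mean over all pairs $(F,v)$.

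For uniform $F$, the mean of $\xi_F(v)\xi_F(v')$ is $1$ if $v=v'$ and $0$ otherwise. The mean over all pairs is therefore $\operatorname{tr}\Pi/|V|=\dim Z/|V|$. □

*Proof of Theorem 2.* Put $\gamma:=\theta/L$ and $d:=\lfloor\sqrt{\gamma t}/24\rfloor$. Suppose that the size $S$ is below the stated bound. Then $1\le S<2^{d-4}$, and consequently
$$2S\le2^d/8,\qquad5\le d\le\sqrt t,\qquad1/t\le\gamma\le1.\tag{7}$$
The estimates that require $t$ to be large use only (7), so $t_0$ does not depend on $L$ or $\theta$.

*Step 1: derivations.* Let $f_F:=(1-\theta)A_F-\theta D_F$. By hypothesis and (F1), $\hat f_F\in\mathcal E'$. For each table fix a derivation
$$\hat f_F=\sum_{i\in I_F}g_i^F.$$
For each $v\in V$, let $p^v$ be the measure that Lemma 1 associates with $q^v$. For each $i\in\mathcal I$ put $V_i:=\{v:p^v(B_i)>0\}$. Recall that the points of $\Omega'$ are themselves indices, and note that $V_h\subseteq V_i$ when $h\in B_i$.

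If $F(v)=z^\mu$ with $\mu$ perfect, then $q^v(f_F)=0$ by (4). Lemma 1 then gives
$$v\notin V_i\quad\text{for all }i\in I_F.\tag{8}$$

*Step 2: good pairs.* Apply Lemma 3 to every $V_i$. Call $v$ *good* if it lies in none of the remainders. For good $v\in V_i$, let $T_i(v)$ be the core of the piece of $V_i$ that contains $v$.

For every core $T$, and every $\zeta\in\{0,1\}^T$ that is the restriction of $z^\mu$ for some perfect $\mu$, fix one such matching $\mu(T,\zeta)$. Call $F$ *good* if, for every piece $W$ with core $T$ and every such $\zeta$, some $v'\in W$ satisfies $F(v')=z^{\mu(T,\zeta)}$ outside $T$. Call the pair $(F,v)$ good if both of its members are. We claim that
$$\mathbb P_z\big((F,v)\text{ is good}\big)\ge3/4\quad\text{for every }z.\tag{9}$$

The labelling is bad with probability at most $2S\,2^{-d}\le1/8$. A uniform table is bad with probability at most $2S(\ell N+1)^d2^de^{-t/32}$. By (7) this is at most $\exp(O(\sqrt t\log t)-t/32)$, which is below $1/128$ for large $t$.

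Under $\mathbb P_z$, the table has density $2^\ell|\{v:F(v)=z\}|/|V|$ with respect to the uniform distribution. The second moment of this density is the mean of $2^{|\{e:v(e)=v'(e)\}|}$ over independent uniform $v,v'$, which is $(1+1/N)^\ell\le2$. By the Cauchy–Schwarz inequality, the table is bad with $\mathbb P_z$-probability at most $\sqrt{2/128}=1/8$. This proves (9).

Good pairs have the following property.

> **Claim.** Let $(F,v)$ be good, with $F(v)=z^\mu$. If $i\in I_F$, $h\in B_i$ and $p^v(h)>0$, then each of $T_i(v)$ and $T_h(v)$ meets a free line of $\mu$.

Let $T$ be either core, and let $W\subseteq V_i$ be the corresponding piece. Suppose that $T$ meets no free line. Extending $\mu$ to a perfect matching does not change $\zeta:=z^\mu|_T$, so $\mu(T,\zeta)$ is defined. Since $F$ is good, some $v'\in W$ has $F(v')=z^{\mu(T,\zeta)}$ outside $T$. The equality also holds on $T$, where $v'$ agrees with $v$. This contradicts (8) and proves the claim.

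*Step 3: the amount transferred.* Let $\chi_\mu(T)$ be $1$ if $T$ meets a free column of $\mu$, and $0$ otherwise. Define
$$\Phi_\mu(T,T'):=\begin{cases}\chi_\mu(T)-\chi_\mu(T')&\text{if $T\cup T'$ meets both a free row and a free column,}\\0&\text{otherwise.}\end{cases}$$
If each of $T$ and $T'$ meets a free line, then $\Phi_\mu(T,T')=\chi_\mu(T)-\chi_\mu(T')$. Indeed, when this difference is non-zero, one set meets a free column and the other must meet a free row.

For good $v\in V_h$ we modify the core of the point $h$ as follows. If $h\in\Omega_0$ and $\pi(h)\in A_F\cup D_F$ is an outcome at a source or a sink, let $T_h^F(v)$ consist of the only arc at that node. In all other cases let $T^F_h(v):=T_h(v)$. For good pairs put
$$M_\mu(F,v):=\sum_{i\in I_F}\ \sum_{h\in B_i:\,p^v(h)>0}g_i^F(h)\,p^v(h)\,\Phi_\mu\big(T_i(v),T^F_h(v)\big),\tag{10}$$
and for other pairs put $M_\mu(F,v):=0$. We show that
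$$\gamma k\le M_\mu(F,v)\le k\tag{11}$$
whenever $(F,v)$ is good, $F(v)=z^\mu$, and $\mu$ has deficiency $k$.

Consider $h$ with $p^v(h)>0$ and $\hat f_F(h)\ne0$. Then $q^v$ gives positive mass to $\pi(h)$, so $\pi(h)=(x,v_x)$ for some node $x$. By (4) there are two cases:

- $\pi(h)\in A_F$, the node $x$ is the source of a free row, and $\chi_\mu(T_h^F(v))=0$;
- $\pi(h)\in D_F$, the node $x$ is the sink of a free column, and $\chi_\mu(T_h^F(v))=1$.

Together with the claim, this shows that all the sets of arcs in (10) meet free lines. We may thus replace $\Phi_\mu$ by the difference of the two values of $\chi_\mu$, and obtain
$$\begin{aligned}M_\mu(F,v)&=\sum_{i\in I_F:\,v\in V_i}\chi_\mu(T_i(v))\,p^v(g_i^F)-\sum_{h:\,p^v(h)>0}\chi_\mu(T_h^F(v))\,\hat f_F(h)\,p^v(h)\\&=\sum_{i\in I_F:\,v\in V_i}\chi_\mu(T_i(v))\,p^v(g_i^F)+\theta\,q^v(D_F).\end{aligned}$$
The last term is $\gamma k$. The numbers $p^v(g_i^F)$ are non-negative and add up to $q^v(f_F)=(1-\theta)k-\gamma k$. This proves (11).

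*Step 4: reweighting.* Take $i\in\mathcal I$, $h\in B_i$, and sets $T,T'$ of fewer than $d$ arcs. Let $u_{i,h,T,T'}(v)$ equal $p^v(h)$ if $v\in V_h$ is good, $T_i(v)=T$ and $T_h(v)=T'$, and let it be $0$ otherwise. These functions do not depend on $F$ or $\mu$. Their span $U$ satisfies
$$\dim U\le2S(\ell+1)^{2d}\le(18t^4)^d.$$
Apply Lemma 4 with $\kappa:=6d$. Since $\ell/N=2/t$, for large $t$ and every $z$ we get
$$\mathbb E_z|w_F(v)-1|\le(1152/t^2)^{d/2}\le t^{-2}\le\gamma/4.\tag{12}$$

Let $G(\mu):=\mathbb E_{z^\mu}[w_F(v)M_\mu(F,v)]$. By (10), and up to a factor independent of $\mu$, $G(\mu)$ is the sum over good $F$, $i\in I_F$, $h\in B_i$, $T$ and $T'$ of
$$g_i^F(h)\ \Phi_\mu(T,T'')\sum_{v:F(v)=z^\mu}w_F(v)\,u_{i,h,T,T'}(v).$$
Here $T''$ is either $T'$ or a single arc, and the choice depends only on $F$ and $h$.

By Lemma 4(1), $G$ is a linear combination, with coefficients independent of $\mu$, of functions
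$$\mu\mapsto\Phi_\mu(T,T'')\prod_{e\in J}z_e^\mu,\qquad|J|<6d.$$
Each of them satisfies the hypothesis of Lemma 2(1), where $\Lambda$ is the set of at most $8d$ lines that meet $T\cup T''\cup J$. So the mean of $G$ over the matchings of deficiency $k$ equals $kR(k)$, for a polynomial $R$ with
$$R(0)=0\qquad\text{and}\qquad\deg R<8d\le\sqrt{\gamma t}/3.$$

On the other hand, (9), (11) and (12) give, for every $\mu$ of deficiency $k$,
$$\tfrac34\gamma k-\tfrac14\gamma k\le G(\mu)\le k+\tfrac14\gamma k.$$
Hence $\gamma/2\le R(k)\le2$ for $k=1,\dots,t$. This contradicts Lemma 2(2). □

*Proof of Corollary 1.* Recall that $\sqrt t\ge n^{1/28}$, and that exact encodings are cautious. For the first statement, apply Proposition 1 and Theorem 2 with $L=1$ and $\theta=1/4$. For the second, take $L=2/\varepsilon$ and $\theta=\varepsilon$. Then $L/(L+2)\ge1-\varepsilon$ and $\sqrt{\theta t/L}/24\ge\varepsilon\sqrt t/34$. So $A=A_F$ and $B=A_F\cup D_F$ have the required properties for some table $F$. □

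*Proof of Proposition 2.* Let $\Omega'=\Omega_0:=\{(\omega,B):\omega\in B\subseteq\Omega\}$ and $\pi(\omega,B):=\omega$. The first partition consists of the fibres of $\pi$, each with the uniform prevision. The second consists of the sets $B\times\{B\}$, each with a copy of $\underline P_{\mathcal E}(\cdot|B)$.

The linear map that sums a gamble over each fibre sends $\mathcal L^+$ and all the gambles (2) into $\mathcal E$. It therefore sends $\mathcal E'$ into $\mathcal E$, so the collection avoids partial loss. It also sends $\hat f$ to $2^{n-1}f$, so $\underline Q\le\underline P_{\mathcal E}$.

Conversely, let $\alpha<\alpha'<\underline P_{\mathcal E}(f|B)$. The copy $g$ of $2^{n-1}B(f-\alpha')$ on $B\times\{B\}$ belongs to $\mathcal E'$. The gamble $\hat B(\hat f-\alpha)-g$ vanishes outside $\hat B$ and has a positive sum on each fibre inside $\hat B$, so it belongs to $\mathcal E'$ as well. Adding the two gives $\underline Q(f|B)\ge\alpha$. □

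*Proof of Proposition 3.* Since $0\notin\mathcal E$, Gordan's theorem provides $P_0\in\mathcal M$ with positive mass at every outcome. By Farkas' lemma,
$$\mathcal E\cup\{0\}=\{f:P(f)\ge0\text{ for all }P\in\mathcal M\}.$$
Adding $0$ to $\mathcal E$ does not change the supremum in (1), and (5) follows.

For $\eta\in(0,1)$ put $\mathcal M_\eta:=(1-\eta)\mathcal M+\eta P_0\subseteq\mathcal M$, and take its lower envelope as the only lower prevision of a direct encoding. Then $\mathcal E'=\{f:P(f)>0\text{ for all }P\in\mathcal M_\eta\}$, so
$$\underline Q(f|B)=\min_{P\in\mathcal M_\eta}P(Bf)/P(B).$$
By (5), this is at least $\underline P_{\mathcal E}(f|B)$ and tends to it as $\eta\to0$. All these functions are $1$-Lipschitz in $f$ for the supremum norm, and there are finitely many events. The convergence is therefore uniform over $|f|\le1$ and $B\ne\emptyset$. □
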